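\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\sC}{\mathsf C}
\newcommand{\sU}{\mathsf U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bfone}{\mathbf 1}
\numberwithin{equation}{section}

\title{Interval-Constrained Fractional Brownian Paths:\\ Exact Interpolation and Extrapolation from Interior Points\\ at a Cost Bounded in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fractional Brownian motion and its bridges, with any Hurst index $H\in(0,1)$, conditioned to stay in $[0,a]$ up to time $T$. For $H\ne1/2$ there is no Markov property and no known series for the conditional densities, and plain rejection needs exponentially many proposals in $T$. We construct an algorithm that draws the final position (extrapolation) and an intermediate position of the bridge (interpolation) exactly, at an expected cost bounded uniformly in $T$. Prescribed endpoints must be at distance at least $\eta>0$ from the barriers, and the observation time at distance at least $\eta$ from the pinned times. The bound then depends only on $H$, $a$ and $\eta$. Cost is counted in real arithmetic, with unit price for a fixed list of deterministic kernels of the unconstrained process. The method also draws exactly from the limits of the two laws as the horizon grows. It represents the constrained path by a dilute gas of defects and simulates only the few, possibly distant, time windows that affect the output. No smallness condition is needed, but the constants are too large for practical use.
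\end{abstract}

\section{Introduction}

A Brownian path that is forced to stay in an interval can be sampled exactly at a given time. Devroye \cite{Dev10} and Herbei and Somnath \cite{HS} treat the position at the end of the horizon, which is called extrapolation. The latter paper also treats the intermediate position of a bridge, which is called interpolation. Two facts make this possible. The killed transition density has explicit image and sine series, so the series method \cite{Dev86} applies. The Markov property then writes the bridge marginal as a product of two such densities. The path is never generated over the whole horizon.

This paper asks whether such samplers exist for a process with memory. The basic example is fractional Brownian motion with $H\ne1/2$, for which neither fact is available. Its exit problem from an interval has been studied by perturbation around $H=1/2$ \cite{Wiese}, and first-passage times have been simulated by approximate adaptive bisection \cite{WW}. Unconstrained paths can be generated with a guaranteed error \cite{CDN}. One could reject those that leave the interval, but the survival probability is $\exp\{-(\kappa+o(1))T\}$ with $\kappa>0$ \cite{LL}. Exact algorithms for diffusions and their bridges \cite{BPR,BJL} rely on the Markov property. Perfect simulation of chains with long memory \cite{CFF} needs their transition probabilities, and here these involve unknown survival probabilities. We know of no earlier exact sampler for the constrained process whose cost is subexponential in $T$.

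We show that a bounded expected cost is possible for every $H$ and $a$ (Theorem~\ref{thm:main}). The restrictions are that endpoints stay a fixed distance from the barriers, and observation times a fixed distance from the pinned times. The cost model, described in Section~\ref{sec:prel}, treats a few explicit kernels as special functions. The result extends to an infinite horizon (Corollary~\ref{cor:inf}). Unlike \cite{HS}, we do not treat endpoints on the boundary, and our result concerns complexity and not practical speed.

The construction has three stages. First, a change of measure replaces fractional Brownian motion by a sum of independent, compactly supported pieces. The memory becomes a pair interaction decaying like $|s-t|^{-2-2H}$, together with a term concentrated near the ends of the horizon. Second, we show that the two ends of a long surviving stretch are exactly independent on an event of high probability, and that this event can be simulated. Third, the exceptions to that event and the long-range interactions form a dilute gas, which is sampled locally. The algorithm follows an interaction to its distant endpoint without simulating the path in between.

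Several tools are borrowed. These are Poisson thinning \cite{BPR}, almost sure bounds on wavelet coefficients \cite{BC}, Bernoulli factories \cite{NP,LKPR}, and the clan of ancestors \cite{FFG}. Renewal and coarse-graining arguments for one-dimensional interactions with a finite first moment go back to \cite{Berbee,CO}. Our estimate of near-maxima adapts an idea of Molchan \cite{Molchan}.

Section~\ref{sec:prel} gives the notation and the change of measure. Section~\ref{sec:alg} develops the algorithms and ends with some computational remarks. Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}

Fix $H\in(0,1)$, $a>0$ and $\eta\in(0,a/2]$, and put $\nu=H-1/2$ and $\alpha=H+1/2$. Let $B$ be the centered Gaussian process with $\EE B_sB_t=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. We write $\PP^x_T$ for the law of $x+B$ on $[0,T]$ conditioned to stay in $[0,a]$. We write $\PP_T^{x\to z}$ for the law of the Gaussian bridge from $x$ to $z$ under the same constraint.

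Constants $c,C>0$ may depend on $H,a,\eta$, but never on $T$, the endpoints or the observation times. A random variable \emph{has all moments} if each of its moments is bounded by such a constant. The supremum norm is $\|\cdot\|$, and $I^\alpha$, $D^\alpha$ are the Riemann--Liouville integral and derivative. The symbol $\sU$ denotes a fresh Uniform$(0,1)$ variate.

\textbf{Cost.} We charge one unit for an arithmetic operation on reals, a comparison, an integer part, a memory access or a uniform variate. The same price applies to elementary functions and to the normal distribution function and its inverse. It also applies to a value of the functions $\chi,J,\psi$ below, of the limit of $\psi$ in Appendix~\ref{app:inf}, and of the deterministic integrals in Appendix~\ref{app:pieces}. These form a fixed finite list of functions of a few real variables, given by explicit integrals. They describe the unconstrained process and do not involve the barriers.

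\textbf{Normalization.} In the proofs we use self-similarity and an affine change of space to make $\eta/3$ the unit of time, to make the interval $[-b,b]$, and to put $B$ in the form \cite{MVN}
\begin{equation}\label{eq:mvn}
B_t=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^\nu\,dW_s+\frac1{\Gamma(\alpha)}\int_0^\infty\big((t+y)^\nu-y^\nu\big)\,dW'_y .
\end{equation}
Here $W$ and $W'$ are independent Brownian motions. We keep the letter $\eta$ for the rescaled spatial margin, so that $|x|,|z|\le b-\eta$.

\textbf{A reference process.} Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Set
\[
g_1(t)=\frac{t_+^{\alpha/2-1}\chi(t)}{\Gamma(\alpha/2)},\qquad g=g_1*g_1,\qquad
\sK f(t)=\frac{\sin\pi\nu}{\pi}\int_0^\infty\Big(\frac yt\Big)^{\nu}\frac{f(y)}{t+y}\,dy .
\]
The function $g$ is supported in $[0,1]$ and is smooth away from $0$. It satisfies $0\le g(t)\le t^\nu/\Gamma(\alpha)$, with equality on the right for $0<t\le1/4$. The \emph{reference process} is
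\begin{equation}\label{eq:ref}
X=x\chi+u,\qquad u=g*\big(\dot W+\bfone_{[0,1/4]}\sK\dot W'\big).
\end{equation}
Its values at times more than one unit apart are independent.

The effect of the ends of the horizon will be expressed through simple functionals of $u$, which we call \emph{probes}. Fix $\max(\nu,0)<\gamma'<\gamma<H$ and put $\langle s\rangle=1+\min(s,T-s)$. The probes, and a measure $\mu$ on them, are as follows:
\begin{itemize}
\item the constant $1$ and the values $u_{1/4}$ and $u_T$, each with unit mass;
\item the values $u_s$, $s\in[0,T]$, with density $\langle s\rangle^{-1-H/2}$;
\item for $o\in\{0,1/4,T\}$, the quotients $(u_s-u_o)/|s-o|^\gamma$, where $s\in[0,T]$ and $|s-o|\le1/4$, with density $|s-o|^{\gamma-\gamma'-1}$.
\end{itemize}
The total mass $|\mu|$ is bounded, and $\mu/|\mu|$ can be sampled by inversion. The next result takes the place of the Markov factorization.

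\begin{proposition}\label{prop:density}
There is an even function $J$ with $|J(t)|\le C(1+|t|)^{-2-2H}$ that has the following property. Let $T\ge3$ and $|x|\le b$. Let $D\subset[1,T]$ be an interval, possibly empty, whose complement in $[0,T]$ has length at most $\ell_0$. Then the law of $x+B$ on $[0,T]$ has density proportional to
\begin{equation}\label{eq:density}
\exp\Big\{-\frac12\iint_{D^2}J(s-t)X_sX_t\,ds\,dt-\Psi\Big\},\qquad
\Psi=\iint\psi(p,p')\,p(u)\,p'(u)\,\mu(dp)\mu(dp'),
\end{equation}
with respect to the reference law. The kernel $\psi$ is an explicit function of $p,p',T,x,D$, and $|\psi|\le C(\ell_0)$. The same holds after both laws are conditioned on $X_T=z$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

We end this section with the two published sampling tools that we use.

\textbf{Bernoulli factories.} Suppose that we can toss a coin of unknown bias $q$. If $A,\epsilon>0$ are known and $Aq\le1-\epsilon$, then a coin of bias $Aq$ can be produced, and the number of tosses and operations has all moments. This follows by iterating the doubling algorithm of \cite{NP}, implemented as in \cite{LKPR}. If instead $q\ge A+\epsilon$, a coin of bias $A/q$ can be produced. Indeed, the first construction gives a coin of bias $1-(1-q)/(1-A)$. We then repeat the following step: with probability $A$ output $1$, and otherwise toss that coin and output $0$ on heads.

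\textbf{Hard-core gases.} Consider a finite family of \emph{polymers} $\cP$, each occupying a nonempty set of points and having a weight $w(\cP)\ge0$. The hard-core gas chooses a collection of polymers occupying disjoint sets, with probability proportional to the product of their weights. Let copies of each $\cP$ be born at rate $w(\cP)$ on an auxiliary time axis $\RR$, with independent Exp$(1)$ lifetimes. The \emph{ancestors} of a copy are the older copies that are alive at its birth and share a point with it. A copy is \emph{kept} if none of its ancestors is kept. The kept copies alive at time $0$ have the hard-core law \cite{FFG}.

\section{Exact Interpolation and Extrapolation under Survival: Algorithms and Cost}\label{sec:alg}

We state the main result in the original units.

\begin{theorem}\label{thm:main}
For every $H\in(0,1)$, $a>0$ and $\eta\in(0,a/2]$ there are an algorithm and a constant $C$ with the following property. The input consists of a horizon $T\ge\eta$, a point $x\in[\eta,a-\eta]$, optionally a point $z\in[\eta,a-\eta]$, and $d\ge0$ times $t_1,\dots,t_d\in[\eta,T-\eta]$ whose differences are integer multiples of $\eta$. The algorithm halts almost surely and returns $(X_{t_1},\dots,X_{t_d},X_T)$, where $X$ has exactly the law $\PP^x_T$, or $\PP_T^{x\to z}$ if $z$ is given. In the cost model of Section~\ref{sec:prel}, its expected cost is at most $C(d+1)^C$.
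\end{theorem}

The case $d=0$ without $z$ is extrapolation. The case $d=1$ with $z$ is interpolation, and larger $d$ gives skeletons.

\subsection{Survival as a family of tests}

In the normalized units, $T\ge3$ and the observation times lie in $[3,T-3]$ and differ by integers. Choose $T_-\in[1,2)$ and $T_+\in(T-3,T-2]$ congruent to them modulo $1$, or congruent to $T$ if $d=0$. Divide $[0,T]$ into \emph{cells}: the interval $[0,T_-]$, unit intervals up to $T_+$, and the interval $[T_+,T]$.

The \emph{piece} of a cell is the contribution to $u$ of the noise $W$ in that cell. The first piece also includes the contribution of $W'$. The pieces are independent, and on each cell $u$ is the sum of that cell's piece and the preceding one. Pieces other than the first and last are called \emph{ordinary}; they are identically distributed up to translation. For every piece but the first, let $Y$ be its value at the right end of its cell. Then $X=Y$ at that time.

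\begin{proposition}\label{prop:pieces}
Fix $\delta\in(0,H)$ and put $\beta=H-\delta$. A piece $\xi$ can be created at a cost with all moments, in such a way that the following hold.
\begin{enumerate}
\item Creation returns the exact value of $Y$ and an integer $N\ge1$ with $\PP(N>n)\le Ce^{-n^2/4}$.
\item The piece has $\beta$-H\"older norm at most $CN$. Any of its values can be computed within $CN2^{-n}$ at cost $C2^{\delta n}$.
\item For each $\epsilon>0$, $\PP(N=1,\ \|\xi-\EE\xi\|\le\epsilon)\ge c(\epsilon)>0$.
\end{enumerate}
This remains true if the last piece is conditioned on $Y=z$, and if the law is reweighted by $\exp\{C_1N^\theta\}$ for fixed $C_1>0$ and $\theta<2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pieces}.
\end{proof}

The \emph{barrier test} of a cell passes if $|X|<b$ throughout the cell.

\begin{proposition}\label{prop:barrier}
If $\delta$ is small enough, there is $p_0>1$ such that the barrier test of any cell can be decided at a cost bounded in $L^{p_0}$. Here the pieces are independent, with the laws allowed in Proposition~\ref{prop:pieces}. Moreover, the maximum of $|X|$ on the cell almost surely differs from $b$.
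\end{proposition}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

We fix such a $\delta$, with $\beta>\gamma$ and $2\delta<\gamma-\gamma'$, and we take $p_0\le2$.

Next we turn the interaction $J$ into tests. Consider a run $\xi_1,\dots,\xi_n$ of ordinary pieces. It determines $X$ on $n-1$ cells, and we give the index $i$ to the cell on which $X=\xi_i+\xi_{i+1}$. Put
\[
\lambda_k=C_0\big((k+1)^{-2\alpha}-(k+2)^{-2\alpha}\big),\qquad k\ge0 .
\]
Here $C_0$ is so large that $4b^2|J(s-t)|\le\lambda_{j-i}$ for $s$ in cell $i$ and $t$ in cell $j\ge i$. Since $2\alpha>1$, we have $\sum_k(k+1)\lambda_k<\infty$.

Each pair of cells $i\le j$ receives an independent Poisson$(\lambda_{j-i})$ number of \emph{marks}. Such a mark has \emph{length} $j-i$ and \emph{covers} the cells $i,\dots,j$. It carries uniform times $s$ and $t$ in the two cells, and it fails if
\begin{equation}\label{eq:mark}
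\sU\le\frac12+\frac{J(s-t)X_sX_t}{(1+\bfone\{i=j\})\,\lambda_{j-i}} .
\end{equation}
Let $\pi_n$ be the law of the pieces and marks, given that all barrier tests and all marks pass. By Poisson thinning, the pieces then have density proportional to
\begin{equation}\label{eq:pin}
\bfone\{|X|<b\text{ on }D\}\exp\Big\{-\frac12\iint_{D^2}J(s-t)X_sX_t\,ds\,dt\Big\},
\end{equation}
where $D$ is the union of the $n-1$ cells.

\subsection{Blocks with independent ends}

Call an ordinary piece \emph{good} if $N=1$ and its values on a fixed grid, computed to a fixed precision, certify that $\|\xi\|<b/2$. By Proposition~\ref{prop:pieces}, this has positive probability when the grid and the precision are fine enough. Cell $i$ of a run is a \emph{cut} if $\xi_i$ and $\xi_{i+1}$ are good and no mark of the run covers it. The barrier test of a cut passes automatically, so nothing links its two sides.

A \emph{block} is a draw from $\pi_{5L}$, where $L$ is a large integer. Let $i_-$ be its first cut in $[L,2L]$ and $i_+$ its last cut in $[3L,4L]$. When both exist, they divide the pieces into a left, a middle and a right \emph{part}.

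\begin{proposition}\label{prop:block}
There is $c>0$ such that $\pi_n(\xi_1\text{ and }\xi_n\text{ are good})\ge c$ for all $n$. For a block, the following hold.
\begin{enumerate}
\item The cuts $i_-$ and $i_+$ both exist with probability tending to $1$ as $L\to\infty$.
\item Given $(i_-,i_+)=(i,j)$, the three parts are independent. The law of the left part depends only on $i$, and that of the right part only on $j$. The middle part has law $\pi_{j-i}$ conditioned on good end pieces.
\item There are positive rationals $A(i),A'(j)$ such that, uniformly in $i,j$ as $L\to\infty$,
\begin{equation}\label{eq:ratio}
1-o(1)\le\frac{A(i)A'(j)}{\pi_{5L}(i_-=i,\ i_+=j)}<1 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

If both cuts exist, label the block \emph{closed} with probability equal to the ratio in \eqref{eq:ratio}. All other blocks are \emph{open}. The probability $\epsilon_L>0$ of being open tends to $0$. Given that a block is closed, $(i_-,i_+)$ has a product law, so \emph{its left and right parts are exactly independent}.

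For fixed $L$, a block is drawn by plain rejection and its label by a Bernoulli factory. A further rejection step produces a block with a prescribed label.

\subsection{Sampling a long run locally}

The law $\pi_{5Lm}$ is obtained from $m$ independent labelled blocks by imposing the tests that are not internal to a block. These tests are of two kinds.

\emph{Junction} $v$ consists of the barrier test of the cell between blocks $v$ and $v+1$, together with the marks of length less than $L$ that cover this cell. It reads only $L$ pieces on each side, and hence only the facing part of a closed block. Let $q$ be the probability that a junction between two closed blocks passes. It passes if the two adjacent pieces are good and it has no marks. Proposition~\ref{prop:block} therefore gives a rational $q_*>0$, independent of $L$, with $q\ge2q_*$ for all large $L$. We add junctions $0$ and $m$ with no tests, and set $q_0=q_m=1$ and $q_v=q$ otherwise.

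The remaining marks have length at least $L$, and we call them \emph{long}. We count the cell of a junction with the block on its left. A pair of blocks, possibly equal, is \emph{active} if it carries a long mark.

A \emph{defect} is an open block or an active pair. It \emph{touches} its one or two blocks and occupies the junctions next to them, at most four in all. Before the tests are imposed, the defects $e$ occur independently, with odds $o_e$. A \emph{polymer} $\cP$ is a nonempty set of defects that is connected through shared junctions.

The \emph{content} of a polymer consists of the blocks it touches, the parts of other blocks that face its junctions, and the marks of its junctions and active pairs. Let $\Pi(\cP)$ be the probability that these junctions and marks pass, given that $\cP$ is a connected component of the set of defects.

Given the set of defects, different components and unoccupied junctions read independent variables, because untouched blocks are closed. Hence, given that all tests pass, the components form a hard-core gas with weights
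\begin{equation}\label{eq:w}
w(\cP)=\Pi(\cP)\prod_{e\in\cP}o_e\prod_{v\text{ occupied by }\cP}q_v^{-1}.
\end{equation}
Given the gas, the contents and the pairs of parts at unoccupied junctions are independent, each conditioned on passing its own tests.

To generate polymers at these rates we use an explicit majorant. For a pair $e$, let $r_e$ be its mean number of long marks in a doubly infinite row of blocks. For a single block $e$, let $r_e$ be a fixed rational in $(\epsilon_L,2\epsilon_L)$. For large $L$ we have $o_e<2r_e$. The sum of $r_e$ over the defects occupying a given junction is
\[
O\Big(\epsilon_L+L\sum_{k\ge L}\lambda_k\Big)=O(\epsilon_L+L^{-2H}).
\]
We now fix $L$ so large that this sum is at most $q_*^4/128$. From here on, constants may depend on $L$.

In an auxiliary experiment on the infinite row, let each defect $e$ be present if an independent Poisson$(8q_*^{-4}r_e)$ variable is nonzero. The total rate at a junction is at most $1/16$. So the cluster of present defects at a junction $v$ is generated by a subcritical branching process. Each step of it has bounded cost, because the tails of $(\lambda_k)$ are explicit powers. For the same reason, the probability $Q(\cP)$ that this cluster equals $\cP$ can be computed in time polynomial in $|\cP|$. For $\cP$ occupying $v$,
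\begin{equation}\label{eq:Q}
Q(\cP)\ge e^{-|\cP|/4}\prod_{e\in\cP}4q_*^{-4}r_e\ge(3/2)^{|\cP|}\prod_{e\in\cP}2q_*^{-4}r_e\ge(3/2)^{|\cP|}w(\cP).
\end{equation}

Thus $w(\cP)/Q(\cP)$ is the product of a known number in $[0,1]$, the numbers $o_e/(2r_e)$ and $q_*/q_v$, and $\Pi(\cP)$. Bernoulli factories provide coins for the factors of the middle two kinds that are not explicit. A coin of bias $\Pi(\cP)$ is obtained by drawing a content and testing it, and on success we store that content. We set $w=0$ for clusters that are empty or leave the $m$ blocks. The procedure is given in Algorithm~\ref{alg:core}.

\begin{algorithm}[ht]
\caption{Reading block $j$ of one draw from $\pi_{5Lm}$. All results are stored for later calls.}\label{alg:core}
\begin{algorithmic}[1]
\STATE Schedule the points $(j-1,0)$ and $(j,0)$. A point is a junction and an auxiliary time.
\STATE Take a scheduled point $(v,\tau)$ not yet explored. Draw a Poisson$(1)$ number of clusters at $v$, and retain each with probability $w/Q$.
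\STATE Give each retained polymer independent Exp$(1)$ values for its age and its remaining life at time $\tau$. Discard it if it covers a point explored earlier.
\STATE For each new copy, schedule its junctions at its birth time. If unexplored points remain, return to STEP 2.
\STATE In order of birth, determine which copies are kept. If a kept copy alive at time $0$ touches block $j$, return the stored block.
\STATE Otherwise, at each of the junctions $j-1$ and $j$, take the facing parts from the kept copy that occupies it at time $0$. If there is none, draw them from independent closed blocks until the junction passes.
\STATE Draw the middle part by rejection and return the block.
\end{algorithmic}
\end{algorithm}

By a \emph{step} we mean the creation of a piece, the decision of one barrier test or mark, or one other unit of cost.

\begin{proposition}\label{prop:core}
Any $k$ calls to Algorithm~\ref{alg:core} return the pieces of the requested blocks of a single draw from $\pi_{5Lm}$. For each $r\ge1$, the number of steps has $L^r$ norm at most $C_rk^C$, whatever the value of $m$.
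\end{proposition}
\begin{proof}
STEPS 2 and 3 reveal the part of the Poisson process of copies that covers $(v,\tau)$ and has not been revealed before. Exactness follows from \eqref{eq:w}, the construction of \cite{FFG}, and Proposition~\ref{prop:block}.

The explored points are dominated by a branching process with $2k$ roots. By \eqref{eq:Q}, its offspring law has an exponential moment, and its mean is at most
\[
\sum_{\cP}4|\cP|\,w(\cP)\le4\max_n n(2/3)^n\cdot\frac1{16}<1 .
\]
So the progeny of each root has all moments. The work at an explored point has all moments, since it involves subcritical clusters and finitely many fixed rejection loops and factories. The bookkeeping is polynomial in the total size. H\"older's inequality gives the bound.
\end{proof}

\subsection{Extrapolation and interpolation under survival}

Choose a run of $5Lm$ ordinary pieces that leaves fewer than $5L$ ordinary pieces on each side. We call it the \emph{core}; it may be empty. Apply Proposition~\ref{prop:density} with $D$ equal to the union of the cells that the core determines.

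Let $N_-$ and $N_+$ be the integers $N$ of the first and last pieces. On a surviving path $|u|\le2b$. The quotient probes read only the first or the last piece, so they are bounded by
\[
\min\big(4b|s-o|^{-\gamma},\ CN_\pm|s-o|^{\beta-\gamma}\big)\le CN_\pm^{\gamma/\beta}.
\]
Put $\theta=2\gamma/\beta<2$. For a large constant $C_1$, every surviving path therefore satisfies
\begin{equation}\label{eq:Lambda}
|\mu|^2\,|\psi(p,p')\,p(u)\,p'(u)|\le\Lambda\stackrel{\rm def}{=}C_1\big(N_-^\theta+N_+^\theta\big).
\end{equation}
The complete sampler is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Exact simulation under $\PP^x_T$ or $\PP^{x\to z}_T$.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Create the first and last pieces from their laws reweighted by $\exp\{C_1N^\theta\}$. For a bridge, impose $Y=z$ on the last piece. Create the ordinary pieces outside the core.
\STATE Start a fresh core, to be read through Algorithm~\ref{alg:core} when needed.
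\STATE Run the barrier tests of the cells outside $D$. If one fails, return to STEP 1.
\STATE Draw a Poisson$(2\Lambda)$ number of marks $(p,p')$ from $\mu\otimes\mu/|\mu|^2$. Return to STEP 1 if for one of them
$\sU\le\frac12+|\mu|^2\psi(p,p')p(u)p'(u)/(2\Lambda)$.
\STATE Output the values $Y$ of the pieces whose cells end at $t_1,\dots,t_d$ and $T$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Exactness.} With respect to the reference law, pinned if $z$ is given, the proposal has density proportional to $e^\Lambda$ times \eqref{eq:pin}. STEP 3 imposes survival outside $D$. By \eqref{eq:Lambda}, STEP 4 accepts with probability $e^{-\Lambda-\Psi}$. The product of these factors is \eqref{eq:density} restricted to surviving paths.

\emph{Acceptance.} Suppose that the first and last pieces have $N=1$ and are within $\eta/4$ of their means. Suppose also that the ordinary pieces outside the core and the two end pieces of the core are good, and that STEP 4 has no marks. By Propositions~\ref{prop:pieces} and~\ref{prop:block}, all this has probability at least $c$. The mean of the last piece is zero for a free end. For a bridge it is supported in $[T-1,T]$ and bounded by $|z|$; see Appendix~\ref{app:pieces}. So the proposal is accepted on this event. The rounds are independent, and it remains to bound the expected cost of one round.

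\emph{Cost.} Let $S$ be the number of steps in a round, counting STEP 5. The number of requested blocks is at most $d$ plus a variable with all moments, and the list of possible requests is independent of the core. Proposition~\ref{prop:core} gives $\|S\|_{L^r}\le C_r(d+1)^C$ for every $r$.

Let $c_k$ be the cost of step $k$. Regard the pieces created, and the probes drawn, as initial segments of independent i.i.d.\ sequences, one for each type. A barrier test at step $k$ uses at most two pieces, taken among the first $k$ of these sequences. Summing over all such pairs, Proposition~\ref{prop:barrier} bounds the $p_0$-th moment of its cost by $Ck^2$. This holds however the pair was selected.

A mark compares a fresh $\sU$ with a threshold $\zeta$, which is a polynomial of degree at most two in at most four values of the path. We increase the precision until the comparison is decided. By Proposition~\ref{prop:pieces}, this costs at most $C+C(M/|\sU-\zeta|)^\delta$. Here $M$ is the square of the largest $N$ involved, multiplied by $|s-o|^{-\gamma}$ for each quotient probe. By our choice of $\delta$ and $p_0$, the $p_0$-th moment is again at most $Ck^C$.

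Thus $\|c_k\|_{L^{p_0}}\le Ck^C$, and H\"older's inequality gives
\[
\EE\sum_{k\le S}c_k\le\sum_{k\ge1}Ck^C\,\PP(S\ge k)^{1-1/p_0}\le C(d+1)^C .\qedhere
\]
\end{proof}

Since the algorithm is local, it can also be run with an infinite horizon.

\begin{corollary}\label{cor:inf}
Fix $H\in(0,1)$, $a>0$ and $x,z\in(0,a)$.
\begin{enumerate}
\item As $T\to\infty$, the law of $X_T$ under $\PP^x_T$ converges in total variation.
\item As $\min(t,T-t)\to\infty$, the law of $X_t$ under $\PP_T^{x\to z}$ converges in total variation.
\end{enumerate}
The limits do not depend on $x,z$. Each can be sampled exactly at finite expected cost in the model of Section~\ref{sec:prel}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:inf}.
\end{proof}

\subsection{Some computational remarks}

The algorithm does not use the survival exponent $\kappa$, which is not known in closed form for $H\ne1/2$. It does use finitely many tuning constants, such as $L,q_*,C_0,C_1$ and the table $A,A'$. These can be taken rational, because they only have to satisfy inequalities. We have proved that they exist but have not evaluated them.

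Blocks are drawn by rejection, so the constant in Theorem~\ref{thm:main} is at least exponential in $L$. We have not implemented the algorithm, and we do not expect it to be practical in this form.

It matters that a long mark is evaluated at its endpoints only. The longest mark covering a given cell in an infinite run has length exceeding $k$ with probability of order $k^{-2H}$. For $H\le1/2$, filling in the path under it would already have infinite expected cost.

\section{Conclusion}\label{sec:concl}

Exact extrapolation and interpolation under an interval constraint require neither the Markov property nor a series for the killed density. For fractional Brownian motion with any Hurst index, both can be done at an expected cost bounded in the horizon, under the separation assumptions and cost model of Theorem~\ref{thm:main}. The reason is that survival keeps the path bounded, so that its memory acts as an interaction with a finite first moment.

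Two features of the Brownian samplers of \cite{HS} remain open in this setting: endpoints on the barriers, and constants small enough for routine use.

\appendix

\section{Proof of Proposition~\ref{prop:density}}\label{app:density}

We compute the difference of the two squared Cameron--Martin norms and express it through probes.

\textbf{The kernel $J$.} A hat denotes the Laplace transform. Since $\alpha/2<1$, the function $g_1$ is nonincreasing on $(0,\infty)$. For $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$, it follows that
\[
\operatorname{Re}\big(\zeta\hat g_1(\zeta)\big)=\int_0^\infty(1-\operatorname{Re}e^{-\zeta t})\,|g_1'(t)|\,dt>0 .
\]
So $\hat g=\hat g_1^2$ has no zero in the closed right half-plane.

We have $D^\alpha g=\delta_0+k$, where $k$ is smooth, vanishes on $[0,1/4]$, and satisfies $|k^{(j)}(t)|\le C_j(1+t)^{-1-\alpha-j}$. Hence
\[
\hat\rho(\zeta)\stackrel{\rm def}{=}\zeta^\alpha-1/\hat g(\zeta)=\zeta^\alpha\hat k(\zeta)/(1+\hat k(\zeta))
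\]
is analytic and rapidly decreasing in the half-plane. It is therefore the transform of a smooth function $\rho$ supported in $[0,\infty)$.

Let $J$ have Fourier transform $|\omega|^{2\alpha}-|\hat g(i\omega)|^{-2}$. Away from $0$, the Fourier transforms of $\rho$ and $J$ are smooth and rapidly decreasing, with all their derivatives. Near $0$ they differ from $(i\omega)^\alpha$ and $|\omega|^{2\alpha}$ by smooth functions. Consequently
\[
|\rho(t)|\le C(1+t)^{-1-\alpha},\qquad|J(t)|\le C(1+|t|)^{-1-2\alpha}.
\]
If $u=g*w$ and $v=D^\alpha u$, then $v=w+k*w=w+\rho*u$. In particular $v=w$ on $[0,1/4]$, and $w\mapsto v$ is a Volterra isomorphism of $L^2(0,T)$.

\textbf{The two norms.} The standard integral
\begin{equation}\label{eq:beta}
\frac{\sin\pi\nu}\pi\int_0^t(t-s)^\nu\Big(\frac ys\Big)^\nu\frac{ds}{s+y}=(t+y)^\nu-y^\nu
\end{equation}
turns \eqref{eq:mvn} into $B=I^\alpha(\dot W+\sK\dot W')$. We now factor the covariance $1+\sK\sK^*$ of this noise. The result is a form of the Molchan--Golosov representation; see \cite{Jost}. Put $m(s)=\nu^2\,{}_2F_1(1+\nu,1-\nu;2;1-s)$ and
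\[
\sM v(t)=\frac1t\int_0^tm(s/t)v(s)\,ds,\qquad\sC v(y)=\int_0^\infty\frac{v(s)}{y+s}\,ds .
\]
The $n$-th coefficient of the hypergeometric series is positive and $O(1/n)$. So $0\le m(s)\le C(1+|\log s|)$, $|m'(s)|\le C/s$ and $|m''(s)|\le C/s^2$ on $(0,1]$.

The operators $\sK$, $\sC$ and $1-\sM$ are Mellin multipliers on $L^2(0,\infty)$. For $\zeta=\frac12+i\omega$, they multiply $t^{\zeta-1}$ by
\[
\frac{\sin\pi\nu}{\sin\pi(\zeta+\nu)},\qquad\frac\pi{\cosh\pi\omega},\qquad
{}_2F_1(\nu,-\nu;\zeta;1)=\frac{\Gamma(\zeta)^2}{\Gamma(\zeta-\nu)\Gamma(\zeta+\nu)},
\]
respectively. The last formula follows from termwise integration and Gauss's sum. By the reflection formula, its squared modulus is $1-\sin^2\pi\nu/\cosh^2\pi\omega$. With $c_\nu=(\sin\pi\nu/\pi)^2$, we obtain
\[
(1+\sK\sK^*)^{-1}=(1-\sM)^*(1-\sM)=1-c_\nu\sC^2 .
\]
Since $m\ge0$, the norm of $\sM$ is attained at $\omega=0$ and equals $1-\cos\pi\nu<1$. So $1-\sM$ and its inverse are both Volterra operators, and the factorization restricts to $L^2(0,S)$ for every $S$.

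Hence the squared Cameron--Martin norm of $u=I^\alpha v$, for $B$ on $[0,S]$, is
\[
\int_0^S\big((1-\sM)v\big)^2=\int_0^Sv^2-E_S,\qquad
E_S=c_\nu\int_0^\infty(\sC v^S)^2+\int_S^\infty(\sM v^S)^2,
\]
where $v^S=v\bfone_{[0,S]}$. For the process $u$ in \eqref{eq:ref}, the squared norm is $\int_0^Tw^2-E_{1/4}$. The two norms on $[0,T]$ are equivalent, and their squares differ by
\begin{equation}\label{eq:diff}
\cQ(u)=\int_0^T(v^2-w^2)-(E_T-E_{1/4}).
\end{equation}

\textbf{Sizes of linear functionals.} Assume for now that $v$ is smooth and vanishes near $0$. Such functions are dense. We say that a linear functional has \emph{size} $M$ if it is written as $\int f(p)p(u)\,\mu(dp)$ with $|f|\le CM$.

A term $K(s)u_s\,ds$ has coefficient $K(s)\langle s\rangle^{1+H/2}$. If $K$ is singular near $o\in\{0,1/4,T\}$, we write $u_s=(u_s-u_o)+u_o$ for $|s-o|\le1/4$. The difference then has coefficient $K(s)|s-o|^{1+\gamma'}$. Recall that $u_0=0$, and put
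\[
\sigma=1+H/2-\alpha=(1-H)/2\in(0,1/2).
\]

Let $S\in\{1/4,T\}$ and $U=I^{2-\alpha}u$, so that $U''=v$ and
\[
\Gamma(2-\alpha)U'(S)=S^{-\nu}u_S+\nu\int_0^S(u_S-u_s)(S-s)^{-\alpha}\,ds .
\]
Since $\gamma'>\nu$, the functional $U'(S)$ has size $S^\sigma$. Likewise $U(S)$ has size $S^{1+\sigma}$. Two integrations by parts give
\begin{equation}\label{eq:parts}
\begin{gathered}
\int_0^S\varphi v=\varphi(S)U'(S)-\varphi'(S)U(S)+\int_0^SK(s)u_s\,ds,\\
K(s)=\frac1{\Gamma(2-\alpha)}\int_s^S\varphi''(t)(t-s)^{1-\alpha}\,dt .
\end{gathered}
\end{equation}

\textbf{The term $E_T-E_{1/4}$.} For $\varphi(s)=1/(y+s)$ we have $|K(s)|\le C(y+s)^{-1-\alpha}$. So $\sC v^S(y)$ has size $y^{\sigma-1}$ for $y\ge1$, and size $y^{\gamma'-\alpha}$ for $y<1$.

For $y<1$, the difference $\sC v^T(y)-\sC v^{1/4}(y)$ has size $1$. Indeed, its kernel $K$ involves only $t\ge1/4$ and is $O((1+s)^{-1-\alpha})$.

For $\varphi(s)=m(s/y)/y$ with $y>S$, we have $|K(s)|\le Cs^{-\alpha}/y$. So $\sM v^S(y)$ has size $S^\sigma(1+\log(y/S))/y$.

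On $y<1$ we factor the difference of squares in $E_T-E_{1/4}$. The products of sizes are then integrable:
\[
\int_1^\infty y^{2\sigma-2}dy+\int_0^1y^{\gamma'-\alpha}dy<\infty,\qquad
\int_S^\infty\frac{S^{2\sigma}(1+\log(y/S))^2}{y^2}\,dy\le CS^{2\sigma-1}.
\]
Thus $E_T-E_{1/4}$ has the form of $\Psi$, with a kernel bounded uniformly in $T$.

\textbf{The first term of \eqref{eq:diff}.} Extend $u$ by $0$ for $t<0$ and by $u_T\chi(t-T)$ for $t>T$. The extension is compactly supported, continuous and piecewise smooth, so it lies in $H^\alpha(\RR)$ because $\alpha<3/2$. Extend $v=D^\alpha u$ and $w=v-\rho*u$ accordingly; they do not change on $[0,T]$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\int_0^T(v^2-w^2)=\iint_{\RR^2}J(s-t)u_su_t\,ds\,dt-\int_T^\infty(2v-\rho*u)(\rho*u).
\end{equation}

For $y>0$, the functional $(\rho*u)(T+y)$ has size $(1+y)^{\sigma-1}$. Also
\[
v(T+y)=\frac1{\Gamma(-\alpha)}\int_{-\infty}^T\frac{u_s-u_T}{(T+y-s)^{1+\alpha}}\,ds-u_T\,\varphi_0(y),\qquad\varphi_0=D^\alpha(1-\chi).
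\]
The function $\varphi_0$ is smooth, vanishes on $[0,1/4]$, and satisfies $|\varphi_0^{(j)}(y)|\le C_j(1+y)^{-\alpha-j}$. So $v(T+y)$ has size $y^{\sigma-1}$ for $y\ge1$ and size $y^{\gamma'-\alpha}$ for $y<1$. The last integral in \eqref{eq:planch} therefore has the form of $\Psi$.

The same is true of the part of the double integral outside $D^2$. There one variable is within $\ell_0$ of an end of $[0,T]$, so the decay of $J$ dominates the densities of $\mu$. On $D$ we have $u=X$.

\textbf{The density.} These formulas extend $\cQ$ to a continuous quadratic form on the separable little H\"older space of order $\gamma$, which carries both Gaussian laws. The Cameron--Martin space embeds compactly in it. So $\cQ$ is diagonal in a basis $(e_i)$ that is orthonormal for the reference norm, with eigenvalues $a_i>-1$.

The two processes have the laws of $\sum G_ie_i$ and $\sum(1+a_i)^{-1/2}G_ie_i$, where the $G_i$ are independent standard normals. These series converge almost surely in the H\"older space \cite{Bog}. In particular, $\sum a_iG_i^2$ converges almost surely to $\cQ(u)$. This forces $\sum a_i^2$ and $\sum a_i$ to converge. By Kakutani's theorem, the density of $B$ with respect to $u$ is proportional to $e^{-\cQ/2}$.

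For the process $x+B$, we need $u=X-x\chi$ to be $B$ shifted by $x(1-\chi)$. By the Cameron--Martin formula, this adds to the log-density a constant and the term
\[
x\int_0^T\varphi_0v-x\,(E_T-E_{1/4})(u,1-\chi).
\]
Here we use the associated bilinear forms, and $E_{1/4}(u,1-\chi)=0$. In \eqref{eq:parts}, the choice $\varphi=\varphi_0$ gives $|K(s)|\le C(1+s)^{-2\alpha}$, so the integral has size $1$. The second term has size $1$ because all probes of $1-\chi$ are bounded. We include both in $\Psi$ by means of the constant probe. This defines $\psi$ and proves \eqref{eq:density}.

Disintegration gives the statement for bridges for almost every $z$. The bridge laws depend on $z$ by translation, and the density is continuous and bounded on bounded sets. So the statement holds for every $z$. \qed

\section{Proof of Proposition~\ref{prop:pieces}}\label{app:pieces}

After translation, a piece is a sum of at most three Wiener integrals $\int k_t(s)\,dW_s$, over intervals that start at $0$ and have length between $1$ and $3$. For the noise $W$, the kernel is $g(t-s)$. For $W'$, the kernel is
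\[
k_t(y)=\frac{\sin\pi\nu}\pi\int_0^{1/4}g(t-s)\Big(\frac ys\Big)^\nu\frac{ds}{s+y}.
\]
We map the range $y>1$ isometrically to $(0,1)$, where this kernel becomes $k_t(1/y)/y$. All three kernels satisfy
\begin{equation}\label{eq:kern}
\|k_t-k_{t'}\|_{L^2}\le C|t-t'|^H,\qquad|\partial_s^jk_t(s)|\le C_j\operatorname{dist}(s,\{0,t\})^{-|\nu|-j}.
\end{equation}
For $g$ this follows from its form at the origin. For the other two, use the boundedness of $\sK$ for the first bound, and \eqref{eq:beta} with differentiation under the integral for the second.

Expand the noise in Alpert's orthonormal basis of piecewise polynomials with $M$ vanishing moments \cite{Alpert}. An element $e$ of level $j$ is supported on a dyadic interval of length comparable to $2^{-j}$ and is bounded by $C2^{j/2}$. Each dyadic interval supports a bounded number of elements. Suppose that this interval is at distance $k2^{-j}$ from $\{0,t\}$. Taylor's formula for $k\ge1$, and direct integration for $k<1$, give
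\begin{equation}\label{eq:coef}
|\langle k_t,e\rangle|\le C\,2^{-j(1/2-|\nu|)}(1+k)^{-M}.
\end{equation}
The finitely many polynomials at level $0$ satisfy this bound trivially.

Let $N\ge1$ be the least integer such that every Gaussian coefficient of level $j$ has modulus at most $N(j+1)$, for all $j$. A union bound gives $\PP(N>n)\le Ce^{-n^2/2}$. This implies the stated tail bound, also after reweighting.

The joint law of $N$ and, when $N>1$, the first coefficient that forces its value is given by products of normal probabilities. These products converge superexponentially in the level. So this law, reweighted or not, can be sampled by inversion and the series method at a cost with all moments. Given this pair, the coefficients are independent truncated normals. We draw them on demand and store them in binary trees.

To evaluate $\xi(t)$, retain the terms with $j\le Cn$ and $k\le2^{n/(M-1)}$. By \eqref{eq:coef}, the others sum in absolute value to at most $CN2^{-n}$. For large $M$, the number of retained terms and the cost of accessing them are at most $C2^{\delta n}$.

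If $|t-t'|$ is comparable to $2^{-n}$, apply the Cauchy--Schwarz inequality to the terms retained for $t$ or $t'$. By \eqref{eq:kern},
\[
|\xi(t)-\xi(t')|\le CN\big((n+1)2^{\delta n/2}2^{-Hn}+2^{-n}\big)\le CN|t-t'|^\beta .
\]
On $\{N=1\}$, the levels above $j_0$ contribute a quantity that tends to $0$ uniformly as $j_0\to\infty$. The finitely many other coefficients are small with positive probability. This gives part 3.

Finally, we make $Y$ exact. For a piece other than the first, let $\tau$ be the right end of its cell. Then $\operatorname{Var}\xi(\tau)=\int g^2$, because the cell has length at least $1$. Replace $\xi$ by
\[
\xi+(Y-\xi(\tau))f,\qquad f(t)=\operatorname{Cov}(\xi(t),\xi(\tau))\Big/\int g^2 .
\]
With $Y$ an independent centered normal of variance $\int g^2$, this preserves the law. We count $Y$, standardized, as one more coefficient of level $0$. With $Y=z$, the formula gives the conditioned law. The function $f$ is $H$-H\"older, vanishes for $t\le\tau-1$, and satisfies $|f|\le1$. So all the assertions are preserved. The deterministic integrals used are $\langle k_t,e\rangle$, $f(t)$ and $\int g^2$. \qed

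\section{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

The reweighting has a density with all moments. By H\"older's inequality, it suffices to treat the Gaussian case. Let $N$ be the larger integer of the pieces involved.

For a dyadic subinterval $\Delta$ of level $n$, Proposition~\ref{prop:pieces} yields an interval of length $CN2^{-\beta n}$ containing $X(\Delta)$, at cost $C2^{\delta n}$. We work level by level. If one of these enclosures lies outside $[-b,b]$, the test fails. Otherwise we drop each $\Delta$ whose enclosure lies in $(-b,b)$ and bisect the rest. The test passes when nothing remains.

Let $S_n\le2^n$ be the number of intervals bisected at level $n$. Put $\epsilon=Cn2^{-\beta n}$ and $\ell=\epsilon^{1/H}\ge2^{-n}$. On $\{N\le n\}$, a bisected interval satisfies the event
\[
E_\Delta=\big\{\max_\Delta X\ge b-\epsilon,\ \max X\le b+\epsilon\big\}
\]
or its mirror image. The second maximum is over the cell. For large $n$, such an interval is not within $2\ell$ of a pinned time, since there the H\"older bound gives $|X|\le b-\eta/2$.

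Take a smooth bump $0\le h\le3\epsilon$ at scale $\ell$, equal to $3\epsilon$ on $\Delta$ and supported in the $\ell$-neighborhood $\Delta'$ of $\Delta$. By Appendix~\ref{app:density}, $h=g*w$ with $w=D^\alpha h-\rho*h$, and
\[
\|w\|_{L^2}\le C\epsilon(\ell^{-H}+\ell^{1/2})\le C .
\]
So $h$ has bounded Cameron--Martin norm, also for the pinned process.

On $E_\Delta$, the path $X+h$ has its maximum in $[b+2\epsilon,b+4\epsilon]$ and attains it only in $\Delta'$. Let $t^*$ be the leftmost maximizer of $X$. The Cameron--Martin formula and H\"older's inequality give
\[
\PP(E_\Delta)\le C\,\PP\big(t^*\in\Delta',\ b\le\max X\le b+4\epsilon\big)^{1-\delta}.
\]

The function $y\mapsto\PP(\max X\le y)$ is log-concave, because Gaussian measures are log-concave \cite{Bog}. It is at least $c$ at $y=b-\eta/2$, by Proposition~\ref{prop:pieces}. Hence it is Lipschitz near $b$, with a bounded constant. This proves the last assertion of the proposition, and shows that $\PP(b\le\max X\le b+4\epsilon)\le C\epsilon$.

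Each time belongs to at most $C\ell2^n$ of the sets $\Delta'$. Summing over $\Delta$ and using concavity, we find
\[
\EE[S_n;\,N\le n]\le C\,2^{\delta n}(\ell2^n\epsilon)^{1-\delta}\le C\,2^{-Hn/2}
\]
for small $\delta$, since $\ell2^n\le Cn^{1/H}2^{\delta n/H}$. The event $\{N>n\}$ contributes at most $C2^ne^{-n^2/4}$. Therefore $\EE S_n^{p_0}\le C2^{(p_0-1-H/2)n}$.

The total cost is at most $C+C\sum_n2^{\delta n}S_n$. It is bounded in $L^{p_0}$ when $\delta$ and $p_0-1$ are small. \qed

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

\textbf{Connecting a piece to a good piece.} Given $\ell\ge1$ and $\epsilon>0$, call a realization $\xi$ of an ordinary piece \emph{enterable} if
\[
\PP\big(\xi_1\text{ is good and }(\xi_1,\dots,\xi_\ell,\xi)\text{ passes its barrier tests}\big)\ge\epsilon .
\]
Define \emph{exitable} in the same way, with the run $(\xi,\xi_1,\dots,\xi_\ell)$ and $\xi_\ell$ good. We claim that for each $\vartheta>0$ we can choose $\ell,\epsilon,C$ so that
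\begin{equation}\label{eq:enter}
\PP\big((\xi_1,\dots,\xi_n)\text{ passes its barrier tests and has no enterable piece}\big)\le C\vartheta^n
\end{equation}
for all $n$, and likewise for exitable pieces.

Call cell $j$ \emph{fair} if $|\xi_j+\xi_{j+1}|<b-1/M$ on it and $\|\xi_j\|\le M$, where $M$ is an integer. The probability $\vartheta_1$ that a cell passes but is not fair tends to $0$ as $M\to\infty$.

Suppose that $(\xi_1,\dots,\xi_i)$ passes and has at least $M^2$ fair cells. Choose numbers $0=s_1\le\dots\le s_i=1$ that increase by $M^{-2}$ across $M^2$ fair cells and are otherwise constant. On cell $j$,
\[
s_j\xi_j+s_{j+1}\xi_{j+1}=s_{j+1}(\xi_j+\xi_{j+1})-(s_{j+1}-s_j)\xi_j ,
\]
and this has modulus less than $b$. So the run $(s_j\xi_j)$ passes, starts at $0$ and ends at $\xi_i$.

The support of the law of a piece is a linear space, and the barrier conditions are open. So with positive probability, fresh pieces lead from a piece of norm less than $b/2$ to $\xi_i$. A good piece can then be placed in front. Thus $\xi_i$ belongs to the set $\mathcal E$ of realizations that are enterable for some $\ell$ and $\epsilon$.

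Further good pieces can be placed in front, so positivity of the defining probability persists as $\ell$ grows. Taking $\ell$ large and then $\epsilon$ small, we make the probability $\vartheta_2$ that a piece lies in $\mathcal E$ but is not enterable as small as we like.

On the event in \eqref{eq:enter}, either the first half of the run has fewer than $M^2$ fair cells, or all later pieces lie in $\mathcal E$. Alternate cells are independent. So the probability is at most $C2^n\vartheta_1^{n/4}+C\vartheta_2^{n/2}$, which proves \eqref{eq:enter}. For exitable pieces, use numbers $s_j$ decreasing from $1$ to $0$.

\textbf{A renewal equation.} Let $R_n$ be the mean number of marks in a run of $n$ pieces. The \emph{weight} of an event $E$ is $e^{R_n}\PP(E,\text{ all tests pass})$. With this normalization, weights multiply across a cut.

Let $Z_n$ be the total weight. Let $U_n$ be the weight of having good end pieces, and $F_n$ the weight of having good end pieces and no cut. With $U_0=1$,
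\[
U_n=\sum_{k=1}^nF_kU_{n-k},\qquad U_{n+n'}\ge U_nU_{n'},\qquad Z_{n+n'}\le CZ_nZ_{n'}.
\]
The last inequality holds because $0\le R_{n+n'}-R_n-R_{n'}\le\sum_k(k+1)\lambda_k$. So $\varkappa=\lim Z_n^{1/n}\ge U_1>0$ exists, and $U_n\le\varkappa^n\le CZ_n$. Put $\bar U_n=\varkappa^{-n}U_n$ and $\bar F_n=\varkappa^{-n}F_n$. Then $\sum\bar F_n\le1$, since otherwise $\bar U_n$ would be unbounded.

Choose $\vartheta$ with $\vartheta\exp\{\sum_k\lambda_k\}\le\varkappa/2$. In a run of $n$ pieces, let $i$ be the first enterable piece and $j$ the last exitable one. By \eqref{eq:enter}, the runs where these do not exist, or where $i>j$, have weight at most $Cn(\varkappa/2)^n$.

For given $i\le j$, apply \eqref{eq:enter} to the pieces before $i$ and to those after $j$. Drop the other tests that are not internal to $[i,j]$. Then extend the run $[i,j]$ by $\ell$ fresh pieces on each side. With conditional probability at least $c\epsilon^2$, the extension has good ends, passes its new barrier tests and has no new marks. Hence
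\begin{equation}\label{eq:Z}
c\le\varkappa^{-n}Z_n\le Cn2^{-n}+C\sum_{1\le i\le j\le n}2^{-i-(n-j)}\,\bar U_{j-i+1+2\ell}\le C .
\end{equation}

It follows that $\bar U_n$ does not tend to $0$. Since $\bar F_1>0$, the renewal theorem \cite{Feller} gives
\[
\sum_n\bar F_n=1,\qquad\sum_nn\bar F_n<\infty,\qquad\bar U_n\to\bar U_\infty>0 .
\]
Every $U_n$ is positive, so $U_n/Z_n\ge c$. This is the first assertion.

\textbf{Existence of the cuts.} Let $n=5L$, and repeat the decomposition for the event that there is no cut in $[L,2L]$. By dominated convergence in \eqref{eq:Z}, we may fix $i$ and $n-j$ and let $L\to\infty$.

There are two possibilities. In the first, a mark not internal to $[i,j]$ covers a cell of $[L,2L]$. This event is independent of the tests we retained, and its probability tends to $0$. In the second, the run $[i,j]$ itself has no cut in that window, and so neither has its extension. By the renewal equation, the normalized weight of such extensions is at most $\sum_{k>L}k\bar F_k$, which tends to $0$. The window $[3L,4L]$ is treated in the same way.

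\textbf{Factorization.} On $\{i_-=i,\ i_+=j\}$, the weight splits over the three parts. The requirement that $i$ be the first cut in its window concerns only the left part. The requirement that $j$ be the last concerns only the right part. The middle part need only pass its tests and have good ends. This proves part 2, and gives
\[
\pi_{5L}(i_-=i,\ i_+=j)=V(i)\,V'(j)\,\varkappa^{j-i}\,\bar U_{j-i}
\]
for some numbers $V(i),V'(j)$. They are positive: take all pieces good, and put a passing mark of length $0$ on each cell that must not be a cut.

Since $j-i\ge L$, we have $\bar U_{j-i}=(1+o(1))\bar U_\infty$ uniformly. Rational approximation of the factors from below gives \eqref{eq:ratio}. \qed

\section{Proof of Corollary~\ref{cor:inf}}\label{app:inf}

Fix an $\eta$ that is admissible for $x$ and $z$. Place the core so that a block ends at $T_+$ in part 1, and at $t$ in part 2.

Algorithm~\ref{alg:core} and the bound of Proposition~\ref{prop:core} make sense on a half-infinite or doubly infinite row of blocks. The dominating branching process is finite almost surely. So the distance that an exploration travels is tight, uniformly in $T$. Hence explorations started near points whose distances diverge can be coupled with independent explorations of infinite rows, so that they agree with probability tending to $1$.

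The number of marks in STEP 4 of Algorithm~\ref{alg:main} is tight, and so are the distances of their probes from $\{0,T\}$. In part 2, acceptance is therefore asymptotically independent of the block ending at $t$. Its probability is at least $c$. So the law of $X_t$ converges in total variation to that of the last $Y$ of a block in the doubly infinite row.

For part 1, we examine $\psi$ as $T\to\infty$, for probes at fixed distances from the ends. In $E_T-E_{1/4}$ and in the linear term of Appendix~\ref{app:density}, the coefficients of probes near $T$ tend to $0$. For $\sC v^T(y)$ and the linear term, this follows from \eqref{eq:parts} and dominated convergence in $y$. The term with $\sM v^T$ has kernel $O(T^{2\sigma-1})$. In \eqref{eq:planch}, the coefficients that join the two ends tend to $0$, and those with both probes near $T$ converge, again by dominated convergence.

Thus $\Psi=\Psi_-^T+\Psi_++o(1)$ in probability. Here $\Psi_-^T$ uses the probes in $[0,T/2]$. The functional $\Psi_+$ uses the others, with a bounded limit kernel that does not depend on $T$ or $x$.

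The acceptance probability $e^{-\Lambda-\Psi}$ and the barrier tests therefore split asymptotically into two bounded independent factors, one for each end. The left factor cancels in the normalization. So the law of $X_T$ converges in total variation to the output of Algorithm~\ref{alg:main} run with a half-infinite core, no first piece, and $\Psi_+$ in place of $\Psi$.

Neither limiting algorithm uses $x$ or $z$, and the cost bound in the proof of Theorem~\ref{thm:main} applies to both. \qed

\end{document}
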